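# Stable Smoothing Pyramids for Near-Convex Functions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A smoothing pyramid minimizes less and less smoothed versions of a cost function, starting each descent from the previous minimum. We ask which kernels and which sequences of scales keep its estimates bounded on every near-convex function, that is, on every sum of a strongly convex and a bounded function. We give a necessary and sufficient condition for even, twice continuously differentiable, rapidly decreasing kernels in dimension at least two, when consecutive scales have bounded ratios. The Gaussian kernel is stable exactly when the steps in log-scale are square-summable. In particular, an arbitrarily small corruption of a quadratic can drive the usual dyadic Gaussian pyramid to infinity. Each geometric schedule has exactly one stable kernel up to a linear change of variables, an infinite convolution of Laplace kernels. For this kernel we bound the error of the pyramid uniformly in its depth.**

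## I. Introduction

Coarse-to-fine minimization has been used in image processing since the 1980s [2], [3]. One smooths the cost heavily, finds a minimum, reduces the smoothing and descends again from the point just found. Usually the scale is halved at each level.

Minin and Vakhitov [1] modelled the costs of image registration as near-convex functions $f=f_0+v$, with $f_0$ strongly convex and $v$ bounded. They pointed out that the pyramid lacked a justification as an optimization method, and they analysed a randomized gradient method at one fixed scale. A good fixed scale depends on the size of $v$, which is seldom known. A pyramid passes through the good scale without knowing it, but then it goes on. This raises our question: *can the later levels of a pyramid lose what the earlier levels have found, and which pyramids never do?*

Existing guarantees use more structure. The papers [4], [5] treat translated images, without noise or under specific noise models. In [6] the minima of consecutive levels are assumed to be close and to lie in regions of strong convexity. The recent paper [7] smooths the Gibbs density and assumes strong convexity near the global minimum. The method of [8] converges to stationary points under Lipschitz conditions. Arbitrary bounded corruptions are treated in [9], [10], by other algorithms.

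The closest result is that of Mobahi and Fisher [11], who use the heat equation to bound the value at the end of a continuous path of minima under Gaussian smoothing. In scale-space theory, the requirement that smoothing never deepen a local minimum singles out the Gaussian when the scale varies continuously [12], [13]. We borrow this monotonicity idea. With separate levels, however, it leads to other kernels, and its failure does not by itself imply divergence. We know of no earlier necessary and sufficient condition for the stability of a pyramid.

Let $r_n$ be the ratio of consecutive scales. We define kernels $k_r$, $0<r\le1$, where $k_1$ is Gaussian, and prove the following.

- If the kernel is $k_r$ and $\sum_n(1-r_n)|r-r_n|<\infty$, the estimates stay bounded on every near-convex function (Theorem 1).
- In every other case, an arbitrarily small corruption of $\|\theta\|^2/2$ admits a run that goes to infinity through nondegenerate local minima. For radial kernels this run is produced by ordinary gradient flow (Theorem 2).

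The kernels $k_r$ have known relatives. They arise from iterated Tikhonov regularization, that is, from implicit steps for the heat equation [14]. In one dimension, $k_r$ with $r<1$ is Lindeberg's time-causal limit kernel [15] convolved with its mirror image. Our contribution is the classification, and its main part is the divergence theorem.

## II. Problem Setting

Let $q\ge2$. A function $f:\mathbb R^q\to\mathbb R$ is *near-convex* if $f=f_0+v$, where $f_0$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $v$ is continuous and $|v|\le\delta$. The minimum point of $f_0$ is $\theta_0$.

### A. Averaging Kernel

**Definition.** A *kernel* is an even probability density $h\in C^2(\mathbb R^q)$ which, together with its first and second derivatives, decreases faster than any power.

Let $U$ have density $h$ and covariance $\Sigma$, and put
$$S_bg(\theta)=E\,g(\theta-bU).$$
Smoothing is almost local. Suppose that a continuous $g$ vanishes within distance $\varrho$ of $\theta$ and that $|g(\theta')|\le A(1+\|\theta'-\theta\|^2)$. Putting the derivatives on $h$ gives, for every $p$ and for $b$ in a bounded range,
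$$|\partial^\alpha S_bg(\theta)|\le C_p\,A\,b^{-2}(b/\varrho)^p,\qquad|\alpha|\le2.\tag{1}$$

For $0<r<1$ and a positive definite $\Sigma$, define $k_r$ by its Fourier transform
$$\hat k_r(\xi)=\prod_{i=0}^\infty\Big(1+\tfrac{1-r^2}{2}\,r^{2i}\,\xi^T\Sigma\xi\Big)^{-1}.\tag{2}$$
This is the law of $\sqrt T Z$, where $Z\sim N(0,\Sigma)$ and $T=(1-r^2)\sum_i r^{2i}\varepsilon_i$, with independent standard exponential $\varepsilon_i$. The variable $T$ has mean one and all positive moments. It also has all negative moments, because its Laplace transform decreases faster than any power. Hence $k_r$ is a kernel with covariance $\Sigma$. We let $k_1$ be the density of $N(0,\Sigma)$, which corresponds to $T=1$.

### B. Schedule

A *schedule* is a sequence $b_0>b_1>\dots\to0$ whose ratios $r_n=b_{n+1}/b_n$ satisfy $\inf r_n>0$. We write $F_n=S_{b_n}f$.

## III. Algorithm

Start from a point $\hat\theta_{-1}$. At level $n=0,1,\dots$, move from $\hat\theta_{n-1}$ along a continuous path on which $F_n$ does not increase, and stop at a local minimum $\hat\theta_n$ of $F_n$. We call such a sequence a *run*. It is a *gradient run* if each $\hat\theta_n$ is the limit of the flow $\dot\theta=-\nabla F_n(\theta)$ from $\hat\theta_{n-1}$.

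A kernel and a schedule are *stable* if every run on every near-convex function is bounded. Theorems 1 and 2 show that stability is equivalent to the following condition:
$$\boxed{\ h=k_r\ \text{ for some } r\in(0,1],\quad\text{and}\quad\sum_{n}(1-r_n)\,|r-r_n|<\infty.\ }\tag{3}$$

### A. Properties of the algorithm under condition (3)

**Theorem 1.** Let $h=k_r$ and $e_n=(1-r_n)|r-r_n|$. There is a constant $C$, depending only on $h$ and $\inf r_n$, such that every run satisfies
$$F_{n+1}(\hat\theta_{n+1})\le F_n(\hat\theta_n)+C(\delta+Lb_n^2)\,e_n.\tag{4}$$
In particular, (3) implies stability. If $\Sigma$ is the identity, then for all $m\le n$
$$f_0(\hat\theta_n)-f_0(\theta_0)\le2\delta+\frac{qLb_m^2}{2}+\frac{\delta^2}{\mu b_m^2}+C(\delta+Lb_m^2)\sum_{i\ge m}e_i.\tag{5}$$

**Note.** Take $r<1$ and $b_n=b_0r^n$, so that $e_n=0$. Put $b_*=(2\delta^2/(qL\mu))^{1/4}$. If $b_0\ge b_*\ge b_n$, some $m\le n$ has $b_m^2/b_*^2\in[r,1/r]$, and (5) gives
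$$f_0(\hat\theta_n)-f_0(\theta_0)\le\delta\Big(2+(r+r^{-1})\sqrt{qL/(2\mu)}\Big).$$
Balancing bias against corruption at one scale is standard [1], [10]. The point here is that all later levels keep this bound. One needs only a range of scales containing $b_*$, and no stopping rule.

**Proof.** Put $\theta=\hat\theta_n$, $b=b_n$ and
$$\Phi(c)=S_{cb}f(\theta)-S_bf(\theta)+\tfrac{1-c^2}{2}\,b^2\operatorname{tr}\big(\Sigma\nabla^2S_bf(\theta)\big).$$
Equivalently,
$$\Phi(c)=\int\Big[c^{-q}h(u/c)-h(u)+\tfrac{1-c^2}{2}\operatorname{tr}\big(\Sigma\nabla^2h(u)\big)\Big]f(\theta-bu)\,du.$$
The Fourier transform of the bracket is $\hat h(c\xi)-(1+\frac{1-c^2}{2}\xi^T\Sigma\xi)\hat h(\xi)$. It vanishes at $c=1$. If $r<1$ it also vanishes at $c=r$, by (2). If $r=1$, the zero at $c=1$ is double.

Subtracting an affine function from $f$ does not change $\Phi$. We may therefore estimate the integral as if $|f(\theta-bu)|\le\delta+Lb^2\|u\|^2/2$. This gives $|\Phi''|\le2C(\delta+Lb^2)$ on $[\min(r,\inf r_n),1]$. The remainder formula for interpolation at the two zeros yields
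$$|\Phi(r_n)|\le C(\delta+Lb^2)e_n.$$
The trace term in $\Phi$ is nonnegative at a local minimum. Hence
$$F_{n+1}(\hat\theta_{n+1})\le F_{n+1}(\hat\theta_n)\le F_n(\hat\theta_n)+\Phi(r_n),$$
which proves (4). Jensen's inequality gives $F_n\ge f_0-\delta$, so (3) implies stability.

Now let $\Sigma$ be the identity. Conditioning on $T$ and differentiating the Gaussian density, we get
$$\|\nabla S_bv\|\le\frac\delta b\sqrt{\frac2\pi}\,ET^{-1/2}=\frac{\delta}{\pi b}\int_{\mathbb R}Ee^{-Tt^2/2}dt\le\frac{\delta}{\pi b}\int_{\mathbb R}\frac{dt}{1+t^2/2}=\frac{\sqrt2\,\delta}{b}.$$
The function $S_{b_m}f_0$ is $\mu$-strongly convex, and its minimum is at most $f_0(\theta_0)+qLb_m^2/2$. Its gradient at $\hat\theta_m$ equals $-\nabla S_{b_m}v(\hat\theta_m)$. Therefore
$$F_m(\hat\theta_m)\le f_0(\theta_0)+\frac{qLb_m^2}{2}+\frac{\delta^2}{\mu b_m^2}+\delta.$$
Summing (4) and using $F_n\ge f_0-\delta$ gives (5). ∎

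### B. Properties of the algorithm when (3) fails

A schedule may contain extremely small steps, so we first group its levels into *stages*. Let $\tau_j=j^{-2/3}$ and $m_1=0$. Let $m_{j+1}$ be the least $n>m_j$ with $\log(b_{m_j}/b_{n+1})>\tau_j$. Put
$$\beta_j=b_{m_j},\qquad\rho_j=\beta_{j+1}/\beta_j,\qquad\eta_j=j^{-2}+1-b_{m_{j+1}-1}/\beta_j.$$
Stage $j$ either is a single step, in which case $\eta_j=j^{-2}$, or satisfies $\log(1/\rho_j)\le\tau_j$. In both cases $\beta_{j+2}<e^{-\tau_j}\beta_j$. With $\rho_*=\min(e^{-1},\inf r_n)$, it follows that
$$\rho_j\ge\rho_*,\qquad j^p\beta_j\to0\ \text{ for every }p,\qquad\sum_j\eta_j(1-\rho_j)<\infty.\tag{6}$$

**Lemma 1.** Suppose that (3) fails. Then there are a unit vector $e$ and a finite linear combination $W$ of cosines and a constant such that, with $Y=\langle e,U\rangle$ and $G(c)=EW(cY)$,
$$G(1)=0,\qquad EW''(Y)=0,\qquad\sum_j|G(\rho_j)|=\infty.$$

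**Proof.** Let $\varphi(t)=\hat h(te)$. For any $s,t$, the function
$$W(y)=s^2\varphi(s)\big(\cos ty-\varphi(t)\big)-t^2\varphi(t)\big(\cos sy-\varphi(s)\big)$$
satisfies the two equalities, and
$$G(c)=s^2\varphi(s)\big(\varphi(ct)-\varphi(t)\big)-t^2\varphi(t)\big(\varphi(cs)-\varphi(s)\big).$$
Assume that $\sum_j|G(\rho_j)|<\infty$ for all $e,s,t$. We derive (3).

Suppose first that $(\rho_j)$ has a limit point $r<1$. Then $G(r)=0$ for all $e,s,t$. Fixing $s\ne0$ with $\varphi(s)\ne0$, we obtain
$$\varphi(rt)=(1+\nu t^2)\varphi(t)$$
for all $t$, with a constant $\nu$. The terms of order $t^2$ give $\nu=\frac{1-r^2}{2}e^T\Sigma e$. Iterating the identity gives (2), so $h=k_r$.

Otherwise $\rho_j\to1$. Since $\beta_j\to0$, we have $\sum(1-\rho_j)=\infty$, and so $G'(1)=0$ for all $e,s,t$. This means that $\varphi'(t)=-\nu t\varphi(t)$ with a constant $\nu$, so $h=k_1$. In this case put $r=1$.

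It remains to check the series in (3). Rescale $t$ so that $\varphi''(0)=-1$. The function
$$\Theta(c,t)=\frac{\varphi(ct)}{\varphi(t)}-1-\frac{1-c^2}{2}t^2$$
is analytic near $[0,1]\times\{0\}$ and is $O(t^4)$. It vanishes at $c=1$ and at $c=r$, doubly if $r=1$. Thus $\Theta=(1-c)(r-c)t^4Q(c,t)$ with $Q$ continuous. From
$$\log\varphi(t)=-\frac{t^2}{2}+\frac{1-r^2}{8(1+r^2)}t^4+O(t^6)$$
we find $Q(c,0)=\frac{(1+c)(r+c)}{4(1+r^2)}>0$. Also,
$$G(c)=s^2t^2\varphi(s)\varphi(t)\,(1-c)(r-c)\,\big[t^2Q(c,t)-s^2Q(c,s)\big].$$
For $t=2s$ and a small fixed $s>0$, the bracket is bounded away from zero on $0\le c\le1$. Hence $\sum_j(1-\rho_j)|r-\rho_j|<\infty$.

A one-step stage contributes the same term to this series and to the series in (3). In a longer stage, the numbers $1-r_n$ sum to at most $\log(1/\rho_j)\le\tau_j$. If $r=1$, such a stage contributes at most $\tau_j^2$ to (3). If $r<1$ and $j$ is large, it contributes at most $\log(1/\rho_j)\le C(1-\rho_j)|r-\rho_j|$. So (3) holds. ∎

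**Theorem 2.** Suppose that (3) fails. For every $\delta>0$ there is $v\in C^\infty(\mathbb R^q)$ with $|v|\le\delta$ such that $f=\frac12\|\theta\|^2+v$ has a run from $\hat\theta_{-1}=0$ with
$$\|\hat\theta_n\|\to\infty,\qquad\nabla^2F_n(\hat\theta_n)\succ0\ \text{ for all }n.$$
If $h$ is radial, or more generally invariant under the reflection along the vector $e$ of Lemma 1, this run is a gradient run.

**Note.** If $\delta\int\|\nabla^2h\|<b_0^2$, then $F_0$ is strongly convex. The first level then finds its global minimum from any initial point. So the divergence is not caused by a poor start or by too little initial smoothing.

**Proof.** Use orthonormal coordinates $\theta=(x,y,z)$, with $y$ along $e$ and $z\in\mathbb R^{q-2}$. Let $X,Y$ be the first two coordinates of $U$. The corruption will not depend on $z$, so we keep $z=0$ throughout.

The idea is to build a valley along the $x$-axis that works like a flight of canal locks. During stage $j$ the estimate waits behind a barrier. As the scale decreases, the bottom of the valley under it rises by about $|G(\rho_j)|$. Then the barrier disappears, and a very small slope carries the estimate to the next lock.

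We choose the parameters in the order $d,a_0,K,\omega,M,a,J,\lambda$. Constants never depend on $J$, $j$ or $n$. The integer $J$ is taken sufficiently large, and all estimates are uniform in $\lambda\in[1,2]$.

*Step 1. The initial barrier.* Fix $d>0$ with $18d^2\le\delta/4$. Choose a smooth even $\psi$ with $\psi=0$ on $[-5d,5d]$, $\psi'>0$ on $(5d,\infty)$, and $\psi(x)=x^2/2$ for $|x|\ge6d$. Then $|\psi-x^2/2|\le\delta/4$.

Choose a smooth $\chi_0:\mathbb R\to[-1,0]$ with bounded derivatives, such that $\chi_0'>0$ on $(-\infty,d)$ and $\chi_0=0$ on $[d,\infty)$. Put $P(x,y)=\chi_0(x)(1-\cos y)$. There are $c_0>0$ and $C_0\ge1$ such that, for $0<b\le b_0$,
$$\begin{aligned}|\partial_y^2S_bP|&\le1,&|\partial_yS_bP(x,0)|&\le C_0b^2,\\ \partial_xS_bP(x,y)&\le C_0(b^2+|y|),\qquad&\partial_xS_bP(0,y)&\ge c_0b^2-C_0|y|.\end{aligned}\tag{7}$$
The first and third bounds are immediate. The second uses $E\sin bY=0$ and the Lipschitz property of $\chi_0$. For the fourth, $b^{-2}E[\chi_0'(-bX)(1-\cos bY)]$ is positive and continuous in $b$, with a positive limit as $b\to0$.

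Fix $a_0\in(0,\delta/8]$, small in terms of $c_0,C_0,b_0$ as required in Step 4. Put $K=\max(2,\,2/\sqrt{a_0c_0})$.

*Step 2. Cross-sections of the valley.* Let $\Gamma(y)=-1-\cos\omega y$ and $\gamma(c)=E\Gamma(cY)$. For small $\omega>0$ there is $c_1>0$ such that
$$\gamma'(c)\ge c_1,\qquad E\Gamma''(cY)\ge c_1\qquad(\rho_*\le c\le K).$$
Multiply $W$ by a small constant so that $|EW''(cY)|\le c_1|c-1|/2$ for all $c$. For $j\ge J$ define
$$V_j(y)=H_j+\sigma_jW(y/\beta_j)+\eta_j\Gamma(y/\beta_j),\qquad B_j(y)=M\big(\Gamma(y/\beta_j)-\gamma(\rho_j)\big).$$
Here $\sigma_J=H_J=0$, and $\sigma_j=\operatorname{sign}G(\rho_j)$ for $j>J$. The constant $H_{j+1}$ is determined by
$$E(V_{j+1}-V_j)(\beta_{j+1}Y)=0.$$
Put $g_j=\sigma_jG(\rho_j)\ge0$. The increments of $H_j+\eta_j\gamma(1)$ are $g_j-\eta_j(\gamma(1)-\gamma(\rho_j))$. By (6) and Lemma 1,
$$H_j=\sum_{J\le i<j}g_i+O(1)\to\infty.\tag{8}$$

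Put $\Pi_j(b)=E(V_{j+1}+B_j-V_j)(bY)$, so that $\Pi_j(\beta_{j+1})=0$. In the variable $y/\beta_j$, the first and second derivatives of $V_j$ and $V_{j+1}$ are uniformly bounded. We can therefore fix $M$ so large that, for $\beta_{j+1}\le b\le K\beta_j$,
$$\Pi_j(b)\ge\frac{b-\beta_{j+1}}{\beta_j},\qquad EB_j(bY)\ge0,\qquad\beta_j^2\,E(V_{j+1}+B_j)''(bY)\ge1.\tag{9}$$

Let $\beta_J^+=K\beta_J$, and $\beta_j^+=(1+j^{-2})\beta_j$ for $j>J$. Call level $n$ *active for $j$* if $\beta_{j+1}\le b_n\le\beta_j^+$. For an active level with $b_n>\beta_{j+1}$ we have
$$\beta_j^2\,EV_j''(b_nY)\ge c_1\eta_j/2\ge c_1j^{-2}/2.\tag{10}$$
Indeed, for $j>J$ such a level has $|b_n/\beta_j-1|\le\eta_j$, and for $j=J$ the term with $W$ is absent.

*Step 3. The function.* For a small $a>0$, define points $p_j\ge5d$ by
$$\psi(p_j)=a\sum_{J\le i<j}(g_i+i^{-2}).$$
Then $p_J=5d$, $p_j\to\infty$ and $p_j=O(\sqrt j)$. The lengths $\ell_j=p_{j+1}-p_j$ are bounded, because $p_{j+1}^2-p_j^2$ is bounded. Since $\psi'(x)=O(x)$, they also satisfy $\ell_j\ge j^{-3}$ when $J$ is large.

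Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'(1/2)\ge1$. For $x\le5d$ put $w(x,y)=\chi(x/d-4)V_J(y)$. For $x\in[p_j,p_{j+1}]$ put
$$w=V_j+\chi(t)\,(V_{j+1}+B_j-V_j)-\chi(t-1)\,B_j,\qquad t=\frac{2(x-p_j)}{\ell_j}.\tag{11}$$
The function $w$ is smooth and even in $y$. Put $R=aw-\psi\mathbf 1_{x>0}$. Then $R=0$ for $x\le4d$, and (8) gives $|R|\le Ca$ with $C$ independent of $a$. By (1) with $p=4$, we can fix $a$ so small that $|R|\le\delta/4$ and
$$|\partial^\alpha S_bR(x,y)|\le a_0^2b^2\qquad(x\le3d,\ \ b\le b_0,\ \ |\alpha|\le2).\tag{12}$$

Finally, choose a smooth $D(x)$ with $D'<0$ everywhere and

- $|D'|\le\beta_J^2$ on $(-\infty,d]$;
- $\beta_J^2\le|D'|\le J^{-3}$ on $[-6d,5d]$, with $|D'|=J^{-3}$ on $[2d,5d]$;
- $(j+1)^{-3}\le|D'|\le j^{-3}$ on $[p_j,p_{j+1}]$.

For large $J$ we can also require $|D|\le\delta/8$. Define
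$$f=\psi(x)+\tfrac12(y^2+\|z\|^2)+a_0P+R+\lambda D.$$
Then $v=f-\frac12\|\theta\|^2$ is smooth and $|v|\le\delta$.

*Step 4. Estimates over $I_*=(-\infty,3d]$.* Write $b=b_n$. By (7) and (12), over $I_*$ we have $\partial_y^2F_n\ge1/2$ and $|\partial_yF_n(x,0)|\le2C_0a_0b^2$. So $\partial_yF_n(x,\cdot)$ has a unique zero $y_n(x)$, and $|y_n(x)|\le4C_0a_0b^2$. We call the curve $y=y_n(x)$ the *floor*. The derivative of $F_n$ along it is $\partial_xF_n$.

By symmetry $S_b\psi'(0)=0$. Chebyshev's inequality gives $\lambda|S_bD'(0)|\le2\beta_J^2+CJ^{-3}b^2$. For small $a_0$ and large $J$, it follows from (7) and (12) that
$$\partial_xF_n(0,y_n(0))\ge\tfrac12a_0c_0b^2-2\beta_J^2>0\qquad\text{if }b>K\beta_J.\tag{13}$$
On the other hand, $\psi'+\lambda D'\le-\beta_J^2$ on $(-\infty,5d]$. Using the decay of $h$, (7) and (12), we get for all $x\in I_*$
$$\partial_xF_n(x,y_n(x))\le-\tfrac12b^2+a_0C_0(1+4C_0a_0)b^2+a_0^2b^2<0\qquad\text{if }b=\beta_J.\tag{14}$$

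*Step 5. Estimates in the valley.* Let $n$ be active for $j$, and let $b=b_n$. Take $x\in[p_j,p_{j+1}]$, or $x\in[3d,p_{J+1}]$ if $j=J$. Take $y$ in the *tube* $|y|\le b^{3/2}$. We claim that
$$\begin{aligned}\partial_xF_n(x,y)&=a\,E\,\partial_xw(x,bY)+\lambda S_bD'(x)+O(j^Cb^{1/2}),\\ \partial_y^2F_n(x,y)&=a\,E\,\partial_y^2w(x,bY)+O(j^Cb^{-3/2}),\\ \partial_yF_n(x,0)&=O(j^C).\end{aligned}\tag{15}$$

To see this, take a smooth cutoff $\zeta$ in the first coordinate, equal to $1$ within distance $j^{-4}$ of $x$ and to $0$ beyond distance $2j^{-4}$. By (1) with $p=3$, the terms $a(1-\zeta)w$, $a_0P$ and $\psi\mathbf 1_{x<0}$ of $f$ contribute $O(j^Cb)$ to each line.

The support of $\zeta$ meets at most two adjacent pieces of $w$, and all cross-sections involved have scales comparable to $b$. Hence $|\partial_x^i\partial_y^k(\zeta w)|\le j^Cb^{-k}$ everywhere, for $i+k\le3$. Differentiate $\zeta w$ under the expectation, and replace its argument $(x-bX,y-bY)$ by $(x,-bY)$. For a derivative containing $k$ differentiations in $y$, the error is $O(j^Cb^{-k}(b+|y|/b))$. Finally, $Y$ is symmetric and $\partial_yw$ is odd in $y$, so $E\,\partial_yw(x,bY)=0$. This proves (15).

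By (6), $b$ is smaller than any fixed power of $1/j$ when $J$ is large. So the first line of (15) becomes
$$\partial_xF_n=a\,E\,\partial_xw(x,bY)-\kappa j^{-3},\qquad\tfrac12\le\kappa\le3.$$
Let $I_j$ be the first half of $[p_j,p_{j+1}]$. From (9)–(11) we obtain four facts, valid in the tube at every level active for $j$.

**(a)** $\partial_xF_n<0$ at $x=p_j$ and on the closed second half of $[p_j,p_{j+1}]$. For $j=J$ the same holds on $[3d,5d]$, because $V_J\le0$.

**(b)** If $b=\beta_{j+1}$, then $\partial_xF_n<0$ on all of $[p_j,p_{j+1}]$, because $\Pi_j(b)=0$.

**(c)** If $b>\beta_{j+1}^+$, then at the midpoint of $I_j$
$$\partial_xF_n\ge\frac{2a\rho_*}{\ell_j(j+1)^2}-3j^{-3}>0.$$

**(d)** If $b>\beta_{j+1}$, then $\partial_y^2F_n\ge j^{-3}b^{-2}$ over $I_j$. Indeed, $\partial_y^2w$ is there a convex combination of $V_j''$ and $(V_{j+1}+B_j)''$. So over $I_j$ the tube contains a unique floor $y_n(x)$, on which $\partial_yF_n=0$. It satisfies $|y_n(x)|\le j^Cb^2\le b_{n+1}^{3/2}$, so it also lies in the tube of the next level.

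*Step 6. Choice of $\lambda$.* The floors are $C^1$ curves and do not depend on $\lambda$. Along each floor,
$$\partial_xF_n=|S_{b_n}D'(x)|\,\big(\Lambda_n(x)-\lambda\big),$$
where $\Lambda_n$ is a $C^1$ function independent of $\lambda$. There are countably many floors, so by Sard's theorem almost every $\lambda$ is a regular value of all these functions. The points at which $\Lambda_n=\Lambda_{n+1}$ and $\Lambda_n'\ne\Lambda_{n+1}'$ are isolated, hence countable. Choose a regular value $\lambda\in[1,2]$ which is not taken at any such point.

Now every critical point of $F_n$ along a floor is nondegenerate. Moreover, if $x$ is a minimum along the floor at one level and is critical at the next level, it is again a minimum. Since $\partial_y^2F_n>0$ on the floors, each minimum along a floor is a local minimum of $F_n$ with positive definite Hessian.

*Step 7. The run.* We show by induction that after level $n$ the estimate is a minimum along the floor, in one of two positions:

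- over $I_*$, with $b_n>\beta_J$;
- over some $I_j$, with $n$ active for $j$ and $b_n>\beta_{j+1}$.

Each $\beta_j$ belongs to the schedule. So in the first position $b_{n+1}\ge\beta_J$, and in the second position $n+1$ is active for $j$. The run starts at the origin. As $b_0>K\beta_J$, by (13) it moves to the left at level $0$.

Suppose that at level $n$ the point is over $I_*$. Move it in the $y$-direction to the floor, then downhill along the floor. Since $F_n$ is coercive, the point either stops at a minimum or reaches $x=3d$. By (14), it can stop only if $b_n>\beta_J$. To reach $3d$ it must have crossed $x=0$ to the right, at this or an earlier level, so $b_n\le K\beta_J$ by (13). Then $n$ is active for $J$ and the point lies in the tube. By (a) it descends in the $x$-direction to $p_J$.

Suppose that the point is in the tube over $I_j$, and that $n$ is active for $j$. There are two cases.

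If $b_n=\beta_{j+1}$, then by (b) the point descends in the $x$-direction to $p_{j+1}$, and $n$ is active for $j+1$.

If $b_n>\beta_{j+1}$, use (d) to move to the floor, and follow the floor downhill. By (a) the point cannot leave $I_j$ to the left. Either it stops at a minimum inside $I_j$, or it reaches the right end of $I_j$. In the latter event it has crossed the midpoint of $I_j$ to the right, at this or an earlier level, so $b_n\le\beta_{j+1}^+$ by (c). By (a) it descends to $p_{j+1}$, and $n$ is again active for $j+1$.

Repeat this at the same level until the point stops. It must stop, since $\beta_j^+\to0$. This completes the induction. The condition $b_n>\beta_{j+1}$ forces $j\to\infty$ with $n$, so $\|\hat\theta_n\|\ge p_j\to\infty$.

If $h$ is invariant under $y\mapsto-y$, every $F_n$ is even in $y$. All floors then lie on the $x$-axis, which is invariant under the gradient flow. At each level our path goes downhill along this axis to the first critical point, so it is the trajectory of the flow. ∎

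## IV. Examples

### A. Common kernels and schedules

Criterion (3) gives the following table.

| Kernel | Schedule $b_n/b_0$ | Stable? |
|---|---|---|
| Gaussian | $s^n$, $0<s<1$ | no |
| Gaussian | $(n+1)^{-\alpha}$, $\alpha>0$ | yes |
| Gaussian | $\exp(-n^\alpha)$, $0<\alpha\le1$ | if and only if $\alpha<1/2$ |
| $k_r$, $r<1$ | $s^n$, $0<s<1$ | if and only if $s=r$ |
| any non-Gaussian | $(n+1)^{-\alpha}$, $\alpha>0$ | no |
| compactly supported | any | no |

By the Cauchy–Schwarz inequality, a stable Gaussian schedule has $\log(b_0/b_n)=O(\sqrt n)$. It therefore needs at least order $\log^2(b_0/b)$ levels to reach the scale $b$. The kernel $k_r$ with $r<1$ needs only order $\log(b_0/b)$ levels.

### B. Geometric pyramids that diverge

Let $b_n=b_0r^n$ and $h\ne k_r$. All late stages are single steps with the same gain $|G(r)|>0$. So the run of Theorem 2 has $\|\hat\theta_n\|\ge c\sqrt n$ for large $n$. This rate is the largest possible. Indeed, $S_bf_0$ is nondecreasing in $b$ by convexity, so $F_{n+1}\le F_n+2\delta$, and every run has $\|\hat\theta_n\|=O(\sqrt n)$.

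In general, the descent in (b) may follow a ridge. For a Gaussian kernel and a geometric schedule this can be avoided. The function $\varphi(rt)-\varphi(t)$ is not a linear combination of $t^2\varphi(t)$ and $t^2\varphi(rt)$, so $W$ can be chosen with $EW''(rY)=0$ as well. Then (10) also holds at $b_n=\beta_{j+1}$, and $\partial_y^2F_n>0$ along the whole path beyond $p_J$.

The divergence needs a corruption with structure at arbitrarily fine scales, which the near-convex model allows. For a globally Lipschitz $v$, the differences $S_{b_{n+1}}v-S_{b_n}v$ are uniformly summable and every run is bounded.

### C. Using the stable kernel

Let $\Sigma$ be the identity. The vector
$$\frac{Z}{2b\sqrt T}\Big(f(\theta+b\sqrt TZ)-f(\theta-b\sqrt TZ)\Big)$$
is an unbiased estimate of $\nabla S_bf(\theta)$ for the kernel $k_r$, and it has finite variance. It is the two-sided Gaussian estimate used in [1], with a random radius.

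For $b_n=b_0r^n$, consecutive levels satisfy
$$\big(1-\tfrac12(b_n^2-b_{n+1}^2)\Delta\big)F_n=F_{n+1}.$$
This identity holds for every continuous $f$ of polynomial growth. Thus the values $F_n(\hat\theta_n)$ never increase, even when the cost is not near-convex.

## V. Conclusion

A pyramid is stable on near-convex functions exactly when its kernel and schedule are matched by condition (3). The Gaussian kernel matches only slowly decreasing scales. Halving the scale requires the kernel $k_{1/2}$, and with it the error bound of the best level persists at all finer levels.

Several questions remain open. Theorem 1 also holds for $q=1$, but the proof of Theorem 2 uses a second coordinate. We have not treated asymmetric or nonsmooth kernels, and for kernels without a mirror symmetry we have not shown that the divergent run can be a gradient run. We have also assumed exact local minimization. The number of function measurements needed to keep the bound (5) with sampled gradients is still to be determined.
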